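\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cube}{\{\pm1\}^N}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\TV}{TV}

\title{A Characterization of Sample-Based Testability at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the number of uniformly random labeled samples needed to test a property of Boolean functions on a domain of size $N$, over the whole range from constant to linear. Call a distribution over functions \emph{$s$-regular} if the random walk that keeps about $s$ random values of a function and resamples the others has spectral gap at least $1/2$. We show that the sample complexity of every property is, up to a factor $O(\log^4 s)$, the largest $s$ for which some $s$-regular distribution is split in constant proportions between yes and no instances.

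For tolerant testing, with an additive slack in the distance thresholds, we deduce that moment matching is a complete lower bound method. For every fixed $k$, the sample complexity is between about $s^{k/(k+1)}$ and $s$, where $s$ is the largest scale at which a regular yes distribution and a regular no distribution have approximately the same first $k$ cumulants.

The characterization has the following consequences for sample complexity. We do not bound running times.
\begin{itemize}
\item Every property that is testable with a constant number of quantum queries is testable with $N^{1-\Omega(1)}$ classical random samples, at twice the proximity parameter.
\item For fixed $q$ and a fixed slack in the thresholds, a tolerant tester making $q$ quantum queries can be replaced by $\widetilde O(N^{1-1/(2q)})$ classical random samples. The exponent is optimal.
\item A deterministic tester that adaptively consults $m$ statistics of $n$ samples, each to constant accuracy, can be replaced by $n\cdot\mathrm{polylog}(n,m)$ samples.
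\end{itemize}
\end{abstract}

\section{Introduction}

How many random examples does it take to tell whether a function has a property? This is the basic question of the sample-based testing model of Goldreich, Goldwasser, and Ron~\cite{GGR98}. Blais and Yoshida~\cite{BY19} determined when the answer is a constant: the property must be essentially determined by the densities of the function on the parts of a fixed partition of constant size. Their bound on the number of parts is at least doubly exponential in the sample size, so it gives no information once that size exceeds the double logarithm of the size of the domain. Many natural testers lie well beyond this range, including those obtained by simulating local tests with samples~\cite{GR16,FLV15,DGL21}. This paper gives a characterization that holds at every sample size.

We identify a Boolean function on $[N]$ with a vector $x\in\cube$. A \emph{property} is a set $\calP\subseteq\cube$, and $\calP_\alpha$ is the set of functions within normalized Hamming distance $\alpha$ of $\calP$. For $0\le\alpha\le\beta<1$, an \emph{$(\alpha,\beta)$-tester} must accept the functions in $\calA$ and reject those in $\calB$, each with probability at least $2/3$, where
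\[
\calA=\calP_\alpha,\qquad \calB=\cube\setminus\calP_\beta .
\]
We assume that both sets are nonempty. The case $\alpha=0$ is standard testing, and the case $\alpha>0$ is tolerant testing~\cite{PRR06}. The \emph{sample complexity} $\sfS(\alpha,\beta)\ge1$ is the least $n$ for which some $(\alpha,\beta)$-tester sees only $n$ pairs $(i,x_i)$, with the indices independent and uniform.

Throughout, $C$ and $c$ denote positive constants that may change from line to line and depend only on their subscripts. Logarithms are natural unless a base is shown.

\subsection{Main results}

A \emph{sample of rate $p$} from $x$ reveals each coordinate of $x$ independently with probability $p$.

\begin{definition}
Let $0<s\le N$. A distribution $\mu$ on $\cube$ is \emph{$s$-regular} if, for $X\sim\mu$ and a sample $Y$ of rate $s/N$ from $X$,
\[
\Var\big(\E[h(X)\mid Y]\big)\le\tfrac12\Var h(X)\qquad\text{for every }h:\cube\to\mathbb R .
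\]
It is \emph{balanced} if it is supported on $\calA\cup\calB$ and gives mass at least $1/10$ to each of the two sets.
\end{definition}

Regularity is an expansion condition and does not refer to the property. It says that the walk which keeps a sample of rate $s/N$, and redraws the function from $\mu$ given that sample, has spectral gap at least $1/2$. It is preserved when $s$ decreases. For example, the uniform distribution on a coset of a linear code is $s$-regular exactly when every parity that is not constant on the coset is determined by the sample with probability at most $1/2$, because the parities are the eigenfunctions of the walk.

Let $\sfR(\alpha,\beta)$ be the supremum of the $s$ for which a balanced $s$-regular distribution exists. Every distribution is $\frac12$-regular, since the sample is then empty with probability at least $1/2$. Hence $\sfR\ge1/2$.

\begin{theorem}\label{thm:expansion}
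For every property $\calP$ and all $0\le\alpha\le\beta<1$, the quantity $\sfR=\sfR(\alpha,\beta)$ satisfies
\[
c\,\sfR\ \le\ \sfS(\alpha,\beta)\ \le\ C\,\sfR\log^4(\sfR+2).
\]
\end{theorem}

The minimax theorem gives a distribution under which one bit, the correct answer, is hard to predict. Theorem~\ref{thm:expansion} says that, at a polylogarithmic cost, \emph{every} statistic of the function can be made hard to predict at the same time. To prove that a tester exists, it therefore suffices to show that no balanced distribution expands.

For tolerant testing, the relation between the yes and no instances can be reduced to finitely many moments. For $X\sim\mu$, define the symmetric cumulant tensors $\kappa_j(\mu)=\kappa_j(X)$ by
\[
\log\E e^{\ip uX}=\sum_{j\ge1}\ip{\kappa_j(\mu)}{u^{\otimes j}}/j! .
\]
Thus $\kappa_1$ is the mean, $\kappa_2$ is the covariance, and $\kappa_j$ is determined by the marginals on $j$ coordinates. We write $\|\cdot\|$ for the Euclidean norm of a tensor.

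\begin{definition}
The \emph{$k$-th matching number} $\sfM_k(\alpha,\beta)$ is the supremum of the $s$ for which there are $s$-regular distributions $\mu$ on $\calA$ and $\nu$ on $\calB$ with
\begin{equation}\label{eq:match}
\sum_{j=1}^k (s/N)^j\,\|\kappa_j(\mu)-\kappa_j(\nu)\|^2\le1 .
\end{equation}
\end{definition}

Two point masses show that $\sfM_k\ge1/4$.

\begin{theorem}\label{thm:moments}
For every property $\calP$, every $k\ge1$, all $0\le\alpha<\beta<1$, and every $0<\epsilon\le(\beta-\alpha)/2$, the quantity $\sfM=\sfM_k(\alpha,\beta)$ satisfies
\[
\sfS(\alpha,\beta)\le C_k\,\sfM\log^4(\sfM+2)
\qquad\text{and}\qquad
\sfS(\alpha+\epsilon,\beta-\epsilon)\ge c_k\,\epsilon\,\sfM^{k/(k+1)} .
\]
\end{theorem}

None of the constants in the two theorems depends on $N$. Letting $k$ grow, Theorem~\ref{thm:moments} determines the exponent of tolerant testing for any sequence of properties. Namely, $\sfS(\alpha,\beta)\le N^{\gamma+o(1)}$ for all fixed $\alpha<\beta$ if and only if, for all fixed $\alpha<\beta$ and $\delta>0$, there is a constant $k$ with $\sfM_k(\alpha,\beta)=O(N^{\gamma+\delta})$.

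The exponent $k/(k+1)$ cannot be improved; see Section~\ref{sec:tight}. The lower bound in Theorem~\ref{thm:moments} uses the slack $\epsilon$ to add noise to the input, so it applies only to tolerant testers. We leave a moment characterization of this strength for standard testers open.

\subsection{Applications}

Fischer, Lachish, and Vasudev~\cite{FLV15} showed that nonadaptive constant-query testers can be simulated with $N^{1-\Omega(1)}$ samples. Dall'Agnol, Gur, and Lachish~\cite{DGL21} extended this to adaptive testers. Both proofs decompose the family of sets that the tester queries, and a quantum tester has no such family. Our approach needs only that the acceptance probability is a bounded polynomial of low degree. For $q$ quantum queries the degree is at most $2q$~\cite{BBCMW01}.

\begin{corollary}\label{cor:quantum}
Let $Q:\cube\to[0,1]$ be a polynomial of degree at most $d$, where $d\ge1$, and let $0<\epsilon<1/2$.
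\begin{enumerate}
\item[(i)] If $Q\ge2/3$ on $\calP_{\alpha+\epsilon}$ and $Q\le1/3$ outside $\calP_{\beta-\epsilon}$, then
\[
\sfS(\alpha,\beta)\le C_d\,N(\epsilon N)^{-1/d}\log^5(2N).
\]
For every $d\ge2$, the exponent of $N$ is optimal.
\item[(ii)] If $Q\ge2/3$ on $\calP$ and $Q\le1/3$ outside $\calP_\epsilon$, then
\[
\sfS(0,2\epsilon)\le C_d\,N(\epsilon N)^{-\gamma_d}\log^5(2N),
\qquad\text{where }\gamma_d=d^{-1}(3d)^{-10d^2}.
\]
\end{enumerate}
\end{corollary}

The exponent $1-1/(2q)$ is known for simulating $q$ quantum queries by classical queries of the algorithm's choosing~\cite{AA18,BGGS21}. Part (i) shows that for tolerant testing the choice is unnecessary. For classical testers, \cite{DGL21} gives a much better exponent than part (ii) does.

The second application concerns the reuse of samples. An \emph{$n$-wise statistical query} is a function $g:([N]\times\{\pm1\})^n\to[0,1]$. A \emph{$\tau$-valid answer} is any number within $\tau$ of the expectation of $g$ on $n$ uniform samples from the input.

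\begin{corollary}\label{cor:adaptive}
Let $0<\tau\le1$. Suppose that a deterministic algorithm distinguishes $\calA$ from $\calB$ with $m$ adaptive $n$-wise statistical queries, whichever $\tau$-valid answers it receives. Then $\sfS(\alpha,\beta)\le C\lambda n\log^4(2\lambda n)$, where $\lambda=2\tau^{-2}\log(40m)$.
\end{corollary}

A union bound gives $O(\lambda n)$ samples for nonadaptive queries, so adaptivity costs only a polylogarithmic factor. The subsampling method of Blanc~\cite{Bla23} applies in a much more general setting, but its cost grows like $\sqrt m$.

\subsection{Related work}

\paragraph{Sample-based testing.}
The testing dimension of Balcan, Blais, Blum, and Yang~\cite{BBBY12} captures sample complexity through the statistical distance between the tester's entire views under two distributions. In Theorem~\ref{thm:moments}, each distribution is certified separately, and the two are compared only on $k$ coordinates at a time. Dwork and Tankala~\cite{DT25} gave a computational version of the theorem of Blais and Yoshida. They also showed that a tester with $n$ samples can be assumed to count consistent functions from a list of size $2^{O(n)}$.

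\paragraph{Regularity and hard cores.}
Blais and Yoshida applied a regularity lemma to the tester, and proved it by an information increment. We apply one to the distribution that is hard for testers. The resulting statement is in the spirit of Impagliazzo's hard-core lemma~\cite{Imp95}. Decompositions of a measure into weakly correlated pieces appear in~\cite{Mon08,Eld20,Aus20}. Our pieces satisfy a strong data processing inequality, for which we use the standard formalism of~\cite{AG76,AGKN13}. Regularity itself is a block factorization of variance, of the kind studied for spin systems~\cite{CP21}. The main new step is to produce the decomposition from few samples. Its analysis borrows the idea of bounding overfitting by mutual information~\cite{RZ16,XR17}.

\paragraph{Moment matching.}
Matching moments is a standard route to lower bounds for symmetric properties of distributions~\cite{Val11}. Hsieh et al.~\cite{HKKLMT26} showed that a permutation-invariant distribution on the cube whose low-degree moments are nearly uniform is statistically close to uniform after noise. Fathi~\cite{Fat18} obtained Gaussian approximation from a Poincar\'e inequality and matching moments. We need a version of such a statement for two arbitrary distributions, and we include a proof for completeness. It uses classical devices: Appell polynomials, cumulant expansions~\cite{Bar86}, and a polynomial correction of Cornish--Fisher type. We pass between samples and Gaussian noise using the ``less noisy'' order on channels~\cite{KM77,MP18}.

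\subsection{Organization}

Sections~\ref{sec:expansion} and~\ref{sec:moments} prove the two theorems, and Section~\ref{sec:applications} proves the corollaries. They rely on a regularity lemma, proved in Section~\ref{sec:regularity}, and on a Gaussian comparison lemma, proved in Section~\ref{sec:gaussian}.

\section{Proof of Theorem~\ref{thm:expansion}}\label{sec:expansion}

\subsection{Overview of the proof}

Let $X\sim\mu$. An \emph{advice variable} is a finite-valued random variable $U$ jointly distributed with $X$. We write $\mu_u$ for the law of $X$ given $U=u$. Unless stated otherwise, samples are \emph{fresh}: their positions are independent of $X$ and of all advice.

\begin{definition}
The distribution $\mu$ is \emph{$(\lambda,p)$-opaque} if $\lambda\,I(U;Y)\le I(U;X)$ for every advice variable $U$, where $Y$ is a sample of rate $p$.
\end{definition}

The next lemma is proved in Section~\ref{sec:information}. By part (a), a $(2,s/N)$-opaque distribution is $s$-regular.

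\begin{lemma}\label{lem:opaque}
Let $Y$ be the output of any channel applied to $X\sim\mu$, and suppose that $\lambda I(U;Y)\le I(U;X)$ for every advice variable $U$. Then:
\begin{enumerate}
\item[(a)] $\Var(\E[h(X)\mid Y])\le\lambda^{-1}\Var h(X)$ for every $h$;
\item[(b)] $\Pr\big[\,|\E[g(Y)\mid X]-\E g(Y)|\ge\tau\,\big]\le2e^{-2\lambda\tau^2}$ for every $g$ with values in $[0,1]$ and every $\tau>0$.
\end{enumerate}
\end{lemma}

It is easy to split a hard distribution into opaque pieces by conditioning on advice. The difficulty is that the advice may reveal whether $X$ lies in $\calA$, and then no piece is balanced. This cannot happen if the advice is computed from too few samples to test the property. Conditioning on a whole sample need not help, because the new information may make further statistics predictable. Learning the predictable statistics one at a time, each from a fresh sample, may take polynomially many rounds. We show that logarithmically many rounds suffice.

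\begin{lemma}[Regularity lemma]\label{lem:regularity}
Let $\lambda\ge2$, let $1\le s\le N/6$, and let $X\sim\mu$. There are advice variables $V$ and $U$ with the following properties.
\begin{enumerate}
\item $V$ is a randomized function of independent samples from $X$. Each has rate at most $1/2$, and their rates sum to at most $C\lambda s\log^4(2\lambda s)/N$.
\item $I(U;X\mid V)\le1/100$.
\item Every conditional distribution $\mu_{v,u}$ is $(\lambda,s/N)$-opaque.
\end{enumerate}
\end{lemma}

In each round we take the advice that most strongly violates opacity, and replace it by a draw from its posterior distribution given a few samples. We then prove that the replacement is nearly as informative about a fresh sample as the original advice was.

We use two conversions between the sampling models.
\begin{enumerate}
\item[(C1)] A sample of rate $p\le1/2$ can be generated from a Poisson number of uniform samples, with mean $-N\log(1-p)\le2pN$.
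\item[(C2)] A sample of rate $p$ that reveals at least $n$ positions can be used to generate $n$ uniform samples. One draws their pattern of repetitions and fills it with distinct revealed positions chosen at random. If $pN\ge100n$, then Chebyshev's inequality shows that enough positions are revealed with probability at least $0.98$. This probability does not depend on the input.
\end{enumerate}
We write $\sigma$ for the indicator of $X\in\calA$, and $h_2$ for the binary entropy function.

\subsection{Expansion implies hardness}

Repeat an optimal tester to obtain one that has error $1/100$ and uses $n\le C\,\sfS(\alpha,\beta)$ samples. Let $\mu$ be balanced, and let $Y$ have rate $s/N$ with $s\ge100n$. By (C2), $\sigma$ can be predicted from $Y$ with error at most $0.03$. Hence
\[
\E\Var(\sigma\mid Y)\le0.03<\tfrac12\cdot0.09\le\tfrac12\Var\sigma ,
\]
and $\mu$ is not $s$-regular. Thus $\sfR\le100n$, which is the lower bound in Theorem~\ref{thm:expansion}.

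\subsection{Hardness implies expansion}

\begin{lemma}[Hard-core lemma]\label{lem:core}
There is an absolute constant $C_0$ such that the following holds for all $\lambda\ge2$ and $s\ge1$. If $\sfS(\alpha,\beta)>C_0\lambda s\log^4(2\lambda s)$, then $s\le N/6$ and there is a balanced $(\lambda,s/N)$-opaque distribution.
\end{lemma}

\begin{proof}
Let $n=\lfloor C_0\lambda s\log^4(2\lambda s)\rfloor$. If $s>N/6$, then $n\ge N\log(3N)$, and $n$ samples reveal the entire input with probability at least $2/3$. So $s\le N/6$.

By the minimax theorem, there is a distribution $\mu$ on $\calA\cup\calB$ under which every algorithm with $n$ samples errs with probability more than $1/3$. Apply Lemma~\ref{lem:regularity} to $\mu$. For large $C_0$, (C1) and Markov's inequality show that $n$ samples suffice to generate $V$ except with probability $1/100$. Every predictor of $\sigma$ from $V$ therefore has error at least $0.32$. Since $h_2(t)\ge(2\log2)\min(t,1-t)$, this gives $H(\sigma\mid V)\ge0.44$. Consequently,
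\[
H(\sigma\mid V,U)\ge0.44-I(U;X\mid V)\ge0.43>h_2(1/10).
\]
Some $\mu_{v,u}$ is thus balanced, and all of them are opaque.
\end{proof}

Take $\lambda=2$ and $s=\sfR+1$. The conclusion of Lemma~\ref{lem:core} would contradict the definition of $\sfR$, so its hypothesis fails. This proves the upper bound in Theorem~\ref{thm:expansion}.

\section{Proof of Theorem~\ref{thm:moments}}\label{sec:moments}

\subsection{Overview of the proof}

Both directions pass through observations in Gaussian noise. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^N$, independent of the other variables.

Let $K$ be a channel with input $\pm1$ and output densities $f_\pm$. For $m\in(-1,1)$, put
\[
f_m=\tfrac{1+m}2f_++\tfrac{1-m}2f_-,\qquad J_K(m)=\int(\partial_mf_m)^2/f_m .
\]
We write $K(X)$ for the result of applying $K$ independently to each coordinate. We need two kinds of channels.
\begin{itemize}
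\item The channel that flips its input with probability $(1-\theta)/2$ and then reveals it with probability $p$ has
\begin{equation}\label{eq:Jsample}
J(m)=\frac{p\theta^2}{1-\theta^2m^2}.
\end{equation}
The case $\theta=1$ is a sample of rate $p$.
\item The channel $x_i\mapsto\sqrt r\,x_i+Z_i$ has
\begin{equation}\label{eq:Jgauss}
\frac r{1+r}\le J(m)\le\frac{e^{4r}-1}4 .
\end{equation}
The left side is the Cram\'er--Rao bound. The right side is the value of the convex function $J$ at $m=\pm1$.
\end{itemize}

\begin{lemma}\label{lem:channels}
Let $K,K'$ be channels of these kinds with $J_K\le J_{K'}$ on $(-1,1)$. Then, for every distribution of $X$, every advice variable $U$, and every $h$,
\[
I(U;K(X))\le I(U;K'(X)),\qquad
\Var\E[h(X)\mid K(X)]\le\Var\E[h(X)\mid K'(X)].
\]
\end{lemma}

This standard fact is proved in Section~\ref{sec:information}. It shows that $\sqrt{p/4}\,X+Z$ is at most as informative as a sample of rate $p$.

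Call a random vector $G$ \emph{Poincar\'e} if $\Var g(G)\le2\E\|\nabla g(G)\|^2$ for every smooth $g$ whose derivatives have polynomial growth.

\begin{lemma}\label{lem:poincare}
If the law of $X$ is $s$-regular, then $G=\sqrt{s/(4N)}\,X+Z$ is Poincar\'e.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:channels}, the operator $h\mapsto\E[h(X)\mid G]$ has squared norm at most $1/2$ on functions of mean zero. So does its adjoint. Applying the Gaussian Poincar\'e inequality conditionally on $X$,
\[
\Var g(G)=\Var\E[g(G)\mid X]+\E\Var(g(G)\mid X)\le\tfrac12\Var g(G)+\E\|\nabla g(G)\|^2 .\qedhere
\]
\end{proof}

For such vectors, statistical distance and cumulants control each other.

\begin{lemma}[Gaussian comparison]\label{lem:gaussian}
Let $V,V'$ be bounded random vectors in $\mathbb R^N$ such that $V+Z$ and $V'+Z$ are Poincar\'e.
\begin{enumerate}
\item[(a)] If $\TV(V+Z,V'+Z)\le1/4$, then $\|\kappa_j(V)-\kappa_j(V')\|\le C_j$ for every $j$.
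\item[(b)] Suppose that $\E\|V\|^2,\E\|V'\|^2\le s$ and that $\|\kappa_j(V)-\kappa_j(V')\|\le1$ for all $j\le k$. Then, for $0<\theta\le1$,
\[
\TV\big(\theta V+\sqrt3Z,\ \theta V'+\sqrt3Z\big)\le C_k\big(\theta+\sqrt s\,\theta^{k+1}\big).
\]
\end{enumerate}
\end{lemma}

Finally, the restriction of an opaque distribution to $\calA$ need not be opaque. The following lemma, also proved in Section~\ref{sec:information}, repairs this with a constant amount of advice.

\begin{lemma}\label{lem:split}
If $\mu$ is $(2\lambda,p)$-opaque, then there is an advice variable $U$ that determines $\sigma$, satisfies $I(U;X)\le2\log2$, and makes every $\mu_u$ $(\lambda,p)$-opaque.
\end{lemma}

\subsection{Matching moments implies hardness}

If $\sfM\le2$, the lower bound follows from $\sfS\ge1$. Otherwise, let $X\sim\mu$ and $X'\sim\nu$ witness~\eqref{eq:match} for some $s\ge\sfM/2$. Put $r=s/(4N)$. By Lemma~\ref{lem:poincare}, the vectors $V=\sqrt rX$ and $V'=\sqrt rX'$ satisfy the hypotheses of Lemma~\ref{lem:gaussian}(b). Choose $\theta=c_ks^{-1/(2k+2)}$ with $c_k$ small, and put $r'=\theta^2r/3$. Then
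\[
\TV\big(\sqrt{r'}X+Z,\ \sqrt{r'}X'+Z\big)\le1/100 .
\]
Draw an input from $(\mu+\nu)/2$. The information that an observation carries about a fair bit is at most $\log2$ times the distance between its two conditional laws. So this Gaussian observation carries less than $0.01$ nats about $\sigma$.

Now flip each coordinate of the input with probability $\eta=\epsilon/100$, and take a sample $Y$ of rate $t=\eta r'$ from the result. By~\eqref{eq:Jsample}, this channel has $J\le t/(2\eta)=r'/2$. Thus~\eqref{eq:Jgauss} and Lemma~\ref{lem:channels} give $I(\sigma;Y)<0.01$.

Let $n=\sfS(\alpha+\epsilon,\beta-\epsilon)$, and suppose that $tN\ge100n$. With probability at least $0.99$, at most $\epsilon N$ coordinates are flipped. By (C2), an $(\alpha+\epsilon,\beta-\epsilon)$-tester then recovers $\sigma$ from $Y$ with probability more than $0.6$. Fano's inequality gives $I(\sigma;Y)\ge\log2-h_2(0.4)>0.02$, a contradiction. Hence $n>tN/100\ge c_k\epsilon s^{k/(k+1)}$.

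\subsection{Hardness implies matching moments}

Suppose that $s\ge1$ and $\sfS(\alpha,\beta)>Cs\log^4(2s)$ for a large constant $C$. Lemma~\ref{lem:core} gives a balanced $(1000,s/N)$-opaque distribution for $X$. Let $U$ be the advice from Lemma~\ref{lem:split}, and put $r=s/(4N)$ and $G=\sqrt rX+Z$. Lemma~\ref{lem:channels} and opacity give
\[
\E_U D\big(\mathrm{Law}(G\mid U)\,\big\|\,\mathrm{Law}(G)\big)=I(U;G)\le\frac{2\log2}{1000}.
\]
Each of $\calA$ and $\calB$ has mass at least $1/10$. On each side, some value of $U$ therefore has divergence at most $0.014$. Let $\mu$ and $\nu$ be the corresponding conditional laws of $X$.

These laws are $s$-regular and are supported on $\calA$ and $\calB$ respectively. By Pinsker's inequality, their Gaussian observations are within distance $1/4$. Lemmas~\ref{lem:poincare} and~\ref{lem:gaussian}(a) now give
\[
r^{j/2}\|\kappa_j(\mu)-\kappa_j(\nu)\|\le C_j .
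\]
So~\eqref{eq:match} holds with $c_ks$ in place of $s$, and $\sfM\ge c_ks$. This is impossible for $s=1+\sfM/c_k$, which proves the upper bound in Theorem~\ref{thm:moments}.

\section{Applications}\label{sec:applications}

\subsection{Quantum queries and bounded polynomials}

We identify a polynomial on the cube with its multilinear extension, and write $\odot$ for the coordinatewise product. For $y\in[0,1]^N$, the value $Q(y\odot x)$ is an average of values of $Q$ at points of the cube that differ from $x$ only where $y_i<1$.

The influential coordinates of a polynomial may depend on the input, and suppressing some of them may create others. Opacity handles the first difficulty, and a fixed point argument handles the second.

\begin{lemma}\label{lem:damping}
Let $\mu$ be $(\lambda,p)$-opaque, where $p\le1/4$ and $\lambda\ge C_d\log(2N)$. Let $Q_1,\dots,Q_r:\cube\to[-1,1]$ have degree at most $d$, where $r\le N$, and let $0<\tau\le1$. There are numbers $a_1,\dots,a_r$ and a vector $y\in[0,1]^N$, with at most $C_d\,r\tau^{-2}p^{-d}$ coordinates different from $1$, such that
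\[
\Pr_{X\sim\mu}\big[\,|Q_l(y\odot X)-a_l|\le\tau\text{ for all }l\,\big]\ge1-\frac1{200d^2}.
\]
\end{lemma}

\begin{proof}
Let $\theta=\sqrt p$, and obtain $Y$ from $X$ by flipping each coordinate with probability $(1-\theta)/2$. By~\eqref{eq:Jsample} and Lemma~\ref{lem:channels}, Lemma~\ref{lem:opaque}(b) applies to $Y$. For $y\in[0,1]^N$ define
\[
\widehat Q_l=Q_l(y\odot Y/\theta),\qquad
D_{li}=\theta^{-1}(\partial_iQ_l)(y\odot Y/\theta),\qquad
v_{li}(x)=\E[D_{li}^2\mid X=x]^{1/2}.
\]
Multilinearity gives $\E[\widehat Q_l\mid X]=Q_l(y\odot X)$.

Restricting $Q_l$ to lines through the origin shows that $|Q_l|\le C_d\theta^{-d}$ on $[-2/\theta,2/\theta]^N$. Let $\xi_i$ be the sign of $D_{li}$. Markov's derivative inequality for the polynomial $t\mapsto Q_l((y\odot Y+t\xi)/\theta)$ on $[-1,1]$ gives
\[
\sum_i|D_{li}|\le\Gamma:=C_d\theta^{-d}.
\]
Given $X=x$, the coordinates of $Y$ are independent and take each value with probability at least $1/4$. On such a space, polynomials of degree $d$ satisfy $\|\cdot\|_4\le C_d\|\cdot\|_2$~\cite[Chapter~10]{OD14}. By the Paley--Zygmund inequality there is $c=c_d>0$ with
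\begin{equation}\label{eq:PZ}
\Pr\big[\,|D_{li}|\ge v_{li}(x)/2\ \big|\ X=x\,\big]\ge c .
\end{equation}
In particular, $\sum_iv_{li}(x)\le2\Gamma/c$.

Put $\eta=c\tau^2/(200\Gamma)$, and define
\[
g_{li}=\min(1,2|D_{li}|/\eta),\qquad m_i(y)=\sum_l\E g_{li}.
\]
Each $m_i$ is continuous in $y$, and $\sum_im_i(y)\le2r\Gamma/\eta$. By Brouwer's theorem there is $y\in[0,1]^N$ such that
\[
y_i=\min\{1,\max\{0,\,2-4m_i(y)/c\}\}\qquad\text{for all }i .
\]
Fix this $y$. If $y_i<1$ then $m_i(y)>c/4$, so there are at most $8r\Gamma/(c\eta)\le C_dr\tau^{-2}p^{-d}$ such coordinates.

If $y_i>0$ then $\E g_{li}<c/2$. On the other hand, $v_{li}(x)\ge\eta$ implies $\E[g_{li}\mid X=x]\ge c$ by~\eqref{eq:PZ}. By Lemma~\ref{lem:opaque}(b), all $x$ outside a set of mass $2N^2e^{-\lambda c^2/2}$ therefore have $v_{li}(x)<\eta$ for every $l$ and every $i$ with $y_i>0$. For these $x$, the Efron--Stein inequality gives
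\[
\Var(\widehat Q_l\mid X=x)\le\sum_iy_i^2v_{li}(x)^2\le2\eta\Gamma/c=\tau^2/100 .
\]

Let $a_l$ be a median of $\widehat Q_l$. If one of these $x$ has $Q_l(y\odot x)>a_l+\tau$, then the event $\widehat Q_l>a_l$ has probability at least $0.99$ given $X=x$. Its unconditional probability is at most $1/2$. By Lemma~\ref{lem:opaque}(b), such $x$ have mass at most $2e^{-\lambda/3}$. The lower tail is symmetric. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Corollary~\ref{cor:quantum}]
In each part we choose a rate $p\ge1/N$ and take $\lambda=C_d\log(2N)$. If $p>1/4$, the claim follows from $\sfS\le\lceil N\log(3N)\rceil$. Otherwise, by Lemma~\ref{lem:core}, it suffices to rule out a balanced $(\lambda,p)$-opaque distribution. Suppose that $\mu$ is one.

(i) Take $p=C_d(\epsilon N)^{-1/d}$, and apply Lemma~\ref{lem:damping} to $Q$ with $\tau=1/10$. At most $\epsilon N$ coordinates have $y_i<1$. Hence $Q(y\odot a)\ge2/3$ for every $a\in\calA$, and $Q(y\odot b)\le1/3$ for every $b\in\calB$. The event in the lemma meets both sets, so some two such values differ by at most $1/5$. This is a contradiction.

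(ii) Let $T=10d^2$. We construct sets $\emptyset=H_0\subseteq\dots\subseteq H_T\subseteq[N]$. Given $H_j$, write
\[
Q(x)=\sum_{J\subseteq H_j,\ |J|\le d}Q_J(x)\prod_{i\in J}x_i ,
\]
where $Q_J$ depends only on coordinates outside $H_j$. Each $Q_J(x)$ is a Fourier coefficient of a restriction of $Q$, so $|Q_J|\le1$. The number of terms is $r\le(|H_j|+1)^d$. Apply Lemma~\ref{lem:damping} to these polynomials with $\tau=1/(20r)$. We obtain a vector $y^j$, which we may take to be $1$ on $H_j$. Put $H_{j+1}=H_j\cup\{i:y^j_i<1\}$.

We have $|H_j|+1\le h_j$, where $h_0=1$ and $h_{j+1}=C_dp^{-d}h_j^{3d}$. Thus $h_T\le(C_dp^{-d})^{(3d)^T}$. Taking $p=C_d(\epsilon N)^{-\gamma_d}$ with a large enough constant ensures that $h_T\le\epsilon N$. It also ensures that $r\le N$ at every step.

The $T$ events from Lemma~\ref{lem:damping} hold together with probability at least $19/20$. Choose $a\in\calA$ and $b\in\calB$ that satisfy all of them. For $e\in\{0,1\}^T$, let $F(e)$ be the value of $Q$ at the coordinatewise product of $a$ and those $y^j$ with $e_j=1$. The sets $H_{j+1}\setminus H_j$ are disjoint, so the multilinear extension of $F$ has degree at most $d$. Its values on $[0,1]^T$ lie in $[0,1]$.

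Let $I$ be the set of $j$ with $Q(y^j\odot a)<Q(a)$. Markov's derivative inequality for $t\mapsto F(t\mathbf 1_I)$ on $[0,1]$ gives
\[
\sum_{j\in I}\big(Q(a)-Q(y^j\odot a)\big)\le d^2 .
\]
Hence some $j$ has $Q(y^j\odot a)\ge2/3-1/10$. Let $b'$ agree with $a$ on $H_j$ and with $b$ elsewhere. Comparing the expansions at step $j$ term by term,
\[
Q(y^j\odot b')\ge Q(y^j\odot a)-2r\tau\ge\tfrac23-\tfrac15>\tfrac13 .
\]
The left side is an average of values of $Q$ at points within distance $\epsilon$ of $b$. Since $b\notin\calP_{2\epsilon}$, all of these points lie outside $\calP_\epsilon$. This is a contradiction.
\end{proof}

\subsection{Optimality of the exponents}\label{sec:tight}

Let $d\ge2$ divide $N$, and split $[N]$ into blocks of size $d$. Let $\calP$ consist of the functions whose product on every block is $1$. The fraction $Q(x)$ of blocks with product $1$ is a polynomial of degree $d$, and the distance from $x$ to $\calP$ is $(1-Q(x))/d$. So $Q$ satisfies the hypothesis of Corollary~\ref{cor:quantum}(i) with $\alpha=\epsilon=\frac1{6d}$ and $\beta=\frac5{6d}$. When $d=2q$, it is the acceptance probability of an algorithm with $q$ quantum queries, since one query computes the parity of two bits.

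Let $\mu$ be uniform on $\calP$, and let $\nu$ be uniform on the functions with product $-1$ on every block. They have the same marginals on any $d-1$ coordinates. Both are uniform on cosets of a linear code. A parity that is not constant on these cosets contains a nonempty proper part of some block, and a sample that misses this block does not determine it. Hence both distributions are $N/(2d)$-regular, and $\sfM_{d-1}(0,\frac{11}{12d})\ge N/(2d)$. Theorem~\ref{thm:moments} and Corollary~\ref{cor:quantum}(i) give
\[
c_dN^{1-1/d}\le\sfS\big(\tfrac1{12d},\tfrac5{6d}\big)\le\sfS\big(\tfrac1{6d},\tfrac5{6d}\big)\le C_dN^{1-1/d}\log^5(2N).
\]
This proves that the exponent in Corollary~\ref{cor:quantum}(i) is optimal. With $k=d-1$, it proves the same for the exponent $k/(k+1)$ in Theorem~\ref{thm:moments}.

\subsection{Adaptive statistical queries}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
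If the bound fails, Lemma~\ref{lem:core} gives a balanced $(\lambda,100n/N)$-opaque distribution $\mu$. Let $\bar g(x)$ be the expectation of a query $g$ on input $x$. Run the algorithm, answering each query by $\E_\mu\bar g$. This produces one fixed sequence of at most $m$ queries and one fixed output.

By (C2), each query has a corresponding function of a sample of rate $100n/N$, with values in $[0,1]$ and conditional expectation $\pi\bar g(X)$, where $\pi\ge1/2$ is a constant. (Set the function to $0$ when too few positions are revealed.) By Lemma~\ref{lem:opaque}(b), each answer fails to be $\tau$-valid with probability at most $2e^{-\lambda\tau^2/2}=1/(20m)$. All the answers are therefore valid on a set of mass at least $19/20$. This set meets both $\calA$ and $\calB$, so the fixed output is wrong for some input.
\end{proof}

\section{Proof of the regularity lemma}\label{sec:regularity}

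\subsection{Information theory}\label{sec:information}

We use the chain rule, data processing, Pinsker's inequality, and the variational inequality
\begin{equation}\label{eq:DV}
\E_{P'}f\le D(P'\|P)+\log\E_Pe^f .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:opaque}]
Let $K$ be the channel, and let $\rho$ be supported within the support of $\mu$. Take $U\in\{0,1\}$ with $\Pr[U=1]=\delta$ and $\mu_1=\rho$. Dividing the hypothesis by $\delta$ and letting $\delta\to0$ gives
\[
\lambda D(\rho K\|\mu K)\le D(\rho\|\mu).
\]
For (a), take $\rho=(1+\delta h)\mu$ with $\E h=0$, and compare the terms of order $\delta^2$. For (b), let $\rho$ be $\mu$ conditioned on the set $E$ where $\E[g(Y)\mid X]\ge\E g(Y)+\tau$. Pinsker's inequality gives $2\lambda\tau^2\le\log(1/\mu(E))$. The other tail is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:channels}]
Let $H_K(m)=-\int f_m\log f_m$, so that $H_K''=-J_K$. For a single coordinate,
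\[
I(U;K(X_i))=H_K(\E X_i)-\E H_K(\E[X_i\mid U]).
\]
Since $H_{K'}-H_K$ is concave, this is at most $I(U;K'(X_i))$. Replace $K$ by $K'$ one coordinate at a time, applying this inequality conditionally on the other outputs. This proves the first claim. For the second, take a uniform sign $U$ with $\mu_{\pm1}=(1\pm\delta h)\mu$, where $\E h=0$, and compare the terms of order $\delta^2$.
\end{proof}

Write $Y^{(p)}$ for a fresh sample of rate $p$. Define the \emph{irregularity} of $\mu$ by
\[
\Irr_{\lambda,p}(\mu)=\max_U\big\{\lambda I(U;Y^{(p)})-I(U;X)\big\}.
\]
The expression in braces equals $\E\phi(\mu_U)-\phi(\mu)$ for the continuous function $\phi(\rho)=H_\rho(X)-\lambda H_\rho(Y^{(p)})$. The maximum is therefore attained, by Carath\'eodory's theorem and compactness.

The irregularity lies in $[0,\lambda pN]$, is nondecreasing in $\lambda$ and $p$, and vanishes exactly when $\mu$ is $(\lambda,p)$-opaque. Following any advice $W$ by optimal advice for each $\mu_w$ shows that
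\begin{equation}\label{eq:chain}
\E\Irr_{\lambda,p}(\mu_W)\le\Irr_{\lambda,p}(\mu)-\big(\lambda I(W;Y^{(p)})-I(W;X)\big).
\end{equation}

\begin{lemma}\label{lem:finish}
For every $\mu$ there is advice $U$ such that every $\mu_u$ is $(\lambda,p)$-opaque and $I(U;X)\le\Irr_{2\lambda,p}(\mu)$.
\end{lemma}

\begin{proof}
Let $U$ attain $\Irr_{\lambda,p}(\mu)$. The pieces are opaque by~\eqref{eq:chain}. Since $I(U;X)\le\lambda I(U;Y^{(p)})$, we have $I(U;X)\le2\lambda I(U;Y^{(p)})-I(U;X)\le\Irr_{2\lambda,p}(\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
By~\eqref{eq:chain}, $\E\Irr_{2\lambda,p}(\mu_\sigma)\le I(\sigma;X)\le\log2$. Let $U$ consist of $\sigma$ together with the advice from Lemma~\ref{lem:finish} for $\mu_\sigma$.
\end{proof}

\subsection{Simulating advice from samples}

\begin{lemma}\label{lem:simulate}
Let $U$ be advice about $X$. Let $0<p\le1/2$, $0<\tau\le1$, and $0<q\le1/e$, and let $m\ge1$ be an integer. There is a randomized function $W$ of $m$ independent samples of rate $p$ such that $I(W;X)\le I(U;X)$ and
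\[
I\big(W;Y^{((1+\tau)p)}\big)\ \ge\ I\big(U;Y^{(p)}\big)-\frac{6\log(1/q)}{\tau m}\,I(U;X)-pN\,h_2(q).
\]
\end{lemma}

\begin{proof}
Let $\mathbf Y=(Y^1,\dots,Y^m)$ be the samples, and let $\xi^l\in\{0,1\}^N$ indicate the positions revealed in $Y^l$. Draw $W$, using new randomness, from the conditional law of $U$ given $\mathbf Y$. Then $(W,\mathbf Y)$ and $(U,\mathbf Y)$ have the same law, so
\[
I(W;X)\le I(W;\mathbf Y)=I(U;\mathbf Y)\le I(U;X).
\]
The variables $\xi^1,\dots,\xi^m,X$ are independent. Therefore
\[
\sum_lI(\xi^l;W,X)\le I(\xi^1,\dots,\xi^m;W\mid X)\le I(\mathbf Y;W)\le I(U;X).
\]
Thus one of the samples, which we call $Y$, has positions $\xi$ satisfying
\begin{equation}\label{eq:leak}
I(\xi;W,X)\le I(U;X)/m .
\end{equation}
It also satisfies $I(W;Y)=I(U;Y^{(p)})$.

It remains to compare $Y$, which was used to compute $W$, with a fresh sample $Y'$ of rate $(1+\tau)p$. Put $\mathcal C_i=(Y_{<i},Y'_{>i})$. Replacing one coordinate at a time gives
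\begin{equation}\label{eq:hybrid}
I(W;Y)-I(W;Y')=\sum_i\big(I(W;Y_i\mid\mathcal C_i)-I(W;Y'_i\mid\mathcal C_i)\big).
\end{equation}

Fix $i$ and condition on a value of $\mathcal C_i$. Let $P$ be the law of $(W,X_i)$, let $P'$ be its law given $\xi_i=1$, and let $\Pi$ be the product of the marginals of $P$. The bit $\xi_i$ is independent of $(X,\mathcal C_i)$, so $X_i$ has the same law under $P$ and $P'$. Put $\Delta=I(\xi_i;W,X_i)$. Then
\[
I(W;Y'_i)=(1+\tau)p\,D(P\|\Pi),\qquad
I(W;Y_i)\le\Delta+p\,I_{P'}(W;X_i),\qquad
p\,D(P'\|P)\le\Delta .
\]
If some value of $X_i$ has probability less than $q$, then $I_{P'}(W;X_i)\le h_2(q)$.

Otherwise the density $r=dP/d\Pi$ is at most $1/q$. Put $a=\tau/(4\log(1/q))$. By~\eqref{eq:DV} with $f=a\log r$,
\[
I_{P'}(W;X_i)\le D(P'\|\Pi)=D(P'\|P)+\E_{P'}\log r
\le\Big(1+\frac1a\Big)D(P'\|P)+\frac1a\log\E_\Pi r^{1+a}.
\]
Since $\E_\Pi r=1$, the last term is at most
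\[
\E_\Pi\frac{r^{1+a}-1-(1+a)(r-1)}a
\le(1+a)q^{-a}\,\E_\Pi[r\log r-r+1]
\le(1+\tau)D(P\|\Pi).
\]
For the first inequality, note that both functions of $r$ vanish to second order at $r=1$, and compare their second derivatives on $(0,1/q]$. The second inequality uses $(1+a)q^{-a}\le e^{\tau/2}\le1+\tau$.

In both cases,
\[
I(W;Y_i)-I(W;Y'_i)\le(2+1/a)\Delta+p\,h_2(q).
\]
We now average over $\mathcal C_i$ and sum over $i$. The variable $\mathcal C_i$ is a function of $X$, $\xi_{<i}$, and the positions of $Y'$, and those positions are independent of $(\xi,W,X)$. Hence
\[
\sum_iI(\xi_i;W,X_i\mid\mathcal C_i)\le\sum_iI(\xi_i;W,X,\xi_{<i})=I(\xi;W,X).
\]
Combine this with~\eqref{eq:leak}, \eqref{eq:hybrid}, and $2+1/a\le6\log(1/q)/\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regularity}}

Set
\[
T=\lceil\log_2(9000\lambda s)\rceil,\qquad\tau=1/T,\qquad q=4^{-T},\qquad m=\lceil110\lambda T^3\rceil .
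\]
For $0\le j\le T$, put
\[
\lambda_j=2\lambda(1+\tau)^{T-j},\qquad p_j=(1+\tau)^{T-j}s/N,\qquad\Irr_j=\Irr_{\lambda_j,p_j}.
\]
Then $\lambda_j\le6\lambda$ and $p_j\le3s/N\le1/2$. Since $h_2(q)\le2\sqrt q$, we have $\lambda_0p_0Nh_2(q)\le\zeta$, where $\zeta=36\lambda s2^{-T}$.

We generate advice in rounds $j=0,\dots,T-1$, using new samples in each. Let $\rho$ be the law of $X$ given the advice so far. We claim that $m$ samples of rate $p_{j+1}$ suffice to produce advice $W$ with
\begin{equation}\label{eq:halve}
\E\Irr_{j+1}(\rho_W)\le\tfrac12\Irr_j(\rho)+\zeta .
\end{equation}
If $\Irr_{j+1}(\rho)\le\frac12\Irr_j(\rho)$, a constant $W$ works.

Otherwise, let $U$ attain $\Irr_{j+1}(\rho)$ and put $g=I(U;Y^{(p_{j+1})})$. Then $I(U;X)\le\lambda_{j+1}g$. Apply Lemma~\ref{lem:simulate} at rate $p_{j+1}$. By the choice of $m$, its first error term is at most $\tau g/2$. Since $1-\tau/2\ge1/(1+\tau)$, we obtain
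\[
\lambda_jI(W;Y^{(p_j)})-I(W;X)\ge\lambda_{j+1}g-I(U;X)-\zeta=\Irr_{j+1}(\rho)-\zeta .
\]
Monotonicity and~\eqref{eq:chain} now give
\[
\E\Irr_{j+1}(\rho_W)\le\E\Irr_j(\rho_W)\le\Irr_j(\rho)-\Irr_{j+1}(\rho)+\zeta ,
\]
which implies~\eqref{eq:halve}.

Let $V$ be the advice from all the rounds. It uses $Tm$ samples of rate at most $3s/N$, as required. By~\eqref{eq:halve},
\[
\E\Irr_{2\lambda,s/N}(\mu_V)\le2^{-T}\Irr_0(\mu)+2\zeta\le90\lambda s2^{-T}\le1/100 .
\]
Apply Lemma~\ref{lem:finish} to each $\mu_v$ to obtain $U$.\qed

\section{Proof of the Gaussian comparison lemma}\label{sec:gaussian}

In this section, constants depend only on the orders of the tensors involved. In part (b), they therefore depend only on $k$.

\subsection{Appell polynomials}

Let $G=V+Z$ and $\Lambda(u)=\log\E e^{\ip uG}$. Define symmetric tensor-valued polynomials $A_j$ by
\[
e^{\ip uy-\Lambda(u)}=\sum_{j\ge0}\ip{u^{\otimes j}}{A_j(y)}/j! .
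\]
Then $A_0=1$ and $\E A_j(G)=0$ for $j\ge1$. For a symmetric tensor $T$ with slices $T_i$, we have $\partial_i\ip T{A_j}=j\ip{T_i}{A_{j-1}}$. Iterating the Poincar\'e inequality gives
\begin{equation}\label{eq:appell}
\E\ip T{A_j(G)}^2\le C\|T\|^2 .
\end{equation}
Let $f$ be smooth with bounded derivatives. The remainder
\[
R=f-\sum_{j<k}\ip{\E\nabla^jf(G)}{A_j}/j!
\]
has $\E\nabla^jR(G)=0$ for $j<k$, and $\nabla^kR=\nabla^kf$. The same iteration gives
\begin{equation}\label{eq:remainder}
\E R(G)^2\le2^k\E\|\nabla^kf(G)\|^2 .
\end{equation}
Since $V$ and $Z$ are independent, comparing generating functions also gives
\begin{equation}\label{eq:slice}
\E[V_iA_j(G)]=\kappa_{j+1}(V)_i .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gaussian}(a)]
Let $G'=V'+Z$. For a polynomial $f$, consider the set where $f$ is within two standard deviations of its mean under $G$, and the corresponding set for $G'$. By Chebyshev's inequality and $\TV(G,G')\le1/4$, these sets intersect. Hence
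\[
|\E f(G)-\E f(G')|\le2\sqrt{\Var f(G)}+2\sqrt{\Var f(G')} .
\]
We claim that $\E\ip T{A_j(G')}^2\le C\|T\|^2$ for all $j$. This is clear for $j=0$. For $j\ge1$, the Poincar\'e inequality for $G'$ and the induction hypothesis bound the variance. The last display and~\eqref{eq:appell} then bound the mean.

In particular, $\|\E A_j(G')\|\le C$. If $\Lambda'$ is the cumulant generating function of $G'$, then
\[
\Lambda'(u)-\Lambda(u)=\log\sum_{j\ge0}\ip{u^{\otimes j}}{\E A_j(G')}/j! .
\]
So $\kappa_j(V')-\kappa_j(V)$ is a fixed linear combination of symmetrized tensor products of the tensors $\E A_l(G')$ with $l\le j$. Its norm is therefore bounded.
\end{proof}

\subsection{Tame tensors}

A \emph{flattening} of a tensor is the matrix obtained by dividing its indices into two nonempty groups. Call a tensor \emph{tame} if its norm is at most $C\sqrt s$ and all its flattenings have operator norm at most $C$. We perform a bounded number of operations on tame tensors, and the constant may grow at each one.

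\begin{lemma}\label{lem:tame}
Under the hypotheses of Lemma~\ref{lem:gaussian}(b), the tensors $\kappa_1(V),\dots,\kappa_k(V)$ are tame. Moreover, a contraction of two tame tensors along at least one pair of indices is tame, provided that each tensor keeps a free index.
\end{lemma}

\begin{proof}
By~\eqref{eq:appell} and~\eqref{eq:slice}, $\|\kappa_{j+1}(V)_i\|^2\le C\E V_i^2$. Summing over $i$ gives the norm bound. Next, the matrices $M_{ab}=\E[A_a(G)\otimes A_b(G)]$ have bounded operator norm by~\eqref{eq:appell}, and
\[
\Lambda(u+v)-\Lambda(u)-\Lambda(v)=\log\Big(1+\sum_{a,b\ge1}\frac{\ip{M_{ab}}{u^{\otimes a}\otimes v^{\otimes b}}}{a!\,b!}\Big).
\]
Compare the terms of bidegree $(a,b)$. The corresponding flattening of $\kappa_{a+b}(G)$ is a fixed linear combination of tensor products of these matrices, symmetrized on each side. Its operator norm is thus bounded. The cumulants of $V$ and $G$ differ only by the identity matrix in order two.

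For the second claim, let $P$ and $P'$ be the sets of free indices of the two tensors. The norm of the contraction is at most the operator norm of a flattening of the first tensor times the norm of the second.

Now divide $P\cup P'$ into nonempty sets of input and output indices. After exchanging the tensors if necessary, $P'$ contains an input index and $P$ contains an output index. The flattening is then a composition of two maps, each tensored with an identity. The second tensor maps its input indices to its output and contracted indices. The first tensor maps its input and contracted indices to its output indices. Both maps are flattenings, so both are bounded.
\end{proof}

Let $H_e$ be the Hermite tensors, that is, the Appell polynomials of $Z$. A \emph{tame field of order $r\ge1$} is a sum of boundedly many terms, each obtained by contracting $e$ indices of a tame tensor of order $r+e$ with $H_e(Z)$, where $e\ge0$ is bounded. By~\eqref{eq:appell} for $Z$, a tame field $B$ has $\E\|B(Z)\|\le C\sqrt s$.

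For a tame field $B$ of order $r\ge2$ and a tame field $\varphi$ of order one, define
\[
(\delta B)_{\mathbf a}=\sum_i\big(Z_iB_{\mathbf a,i}-\partial_iB_{\mathbf a,i}\big),
\qquad
(B\cdot\varphi)_{\mathbf a,b}=\sum_iB_{\mathbf a,i}\,\partial_i\varphi_b .
\]
These are tame fields of orders $r-1$ and $r$. Indeed, $\delta$ moves one free index to the Hermite tensor, and differentiation moves one index back. A product of two Hermite tensors expands as a sum over partial matchings between their indices. The matched pairs are contracted, and the unmatched indices form a new Hermite tensor~\cite[Chapter~3]{Jan97}. In $B\cdot\varphi$ the index $i$ is always contracted and both factors keep a free index, so Lemma~\ref{lem:tame} applies to every term.

\subsection{Proof of Lemma~\ref{lem:gaussian}(b)}

We construct one random vector whose sum with either $\theta V$ or $\theta V'$ is nearly Gaussian.

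Let $g$ be measurable with $|g|\le1$. Put $F_\theta(w)=\E g(w+\sqrt{2-\theta^2}\,Z)$ and $F=F_0$. Gaussian integration by parts and the orthogonality of the Hermite polynomials give $\|\nabla^jF_\theta\|\le\sqrt{j!}$ everywhere, for $0\le\theta\le1$.

Fix $w$ and apply~\eqref{eq:remainder} to $f_i(y)=(\partial_iF_\theta)(w+\theta y)$. The remainders satisfy $\sum_i\E R_i(G)^2\le C\theta^{2k}$. Also, $\E[f_i(G)\mid V]=\partial_iF(w+\theta V)$. Multiply the expansion of $f_i(G)$ by $V_i$, take expectations, and sum over $i$. By~\eqref{eq:slice} and Cauchy--Schwarz,
\begin{equation}\label{eq:expansion}
\E\ip V{\nabla F(w+\theta V)}
=\sum_{j=1}^k\frac{\theta^{j-1}}{(j-1)!}\ip{\kappa_j(V)}{\E\nabla^jF(w+\theta V)}+O(\sqrt s\,\theta^k),
\end{equation}
uniformly in $w$.

Let $\Phi_\theta=Z+\sum_{l=1}^k\theta^l\varphi_l(Z)$, where the tame fields $\varphi_l$ of order one are chosen below. For a tame field $B$ of order $r$, write
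\[
[B]=\E\ip{B(Z)}{\nabla^rF(\theta V+\Phi_\theta)} .
\]
Then $[B]=O(\sqrt s)$. Conditioning on $Z$ and applying~\eqref{eq:expansion} gives
\begin{equation}\label{eq:derivative}
\frac d{d\theta}\E F(\theta V+\Phi_\theta)
=\sum_{j=1}^k\frac{\theta^{j-1}}{(j-1)!}[\kappa_j(V)]+\sum_{l=1}^kl\theta^{l-1}[\varphi_l]+O(\sqrt s\,\theta^k).
\end{equation}
For $B$ of order at least two, integration by parts in $Z$ gives
\begin{equation}\label{eq:parts}
[B]=[\delta B]-\sum_{l=1}^k\theta^l[B\cdot\varphi_l].
\end{equation}

Apply~\eqref{eq:parts} repeatedly within the first sum of~\eqref{eq:derivative}, to every term $\theta^n[B]$ with $n<k$ and $B$ of order at least two. Each resulting term has either a lower order or a higher power of $\theta$, so the process terminates. It rewrites that sum as
\[
\sum_{n=0}^{k-1}\theta^n[\psi_n]+O(\sqrt s\,\theta^k).
\]
Here each $\psi_n$ is a field of order one, built by the two operations above from the cumulants of $V$ and from $\varphi_1,\dots,\varphi_n$ only. We may therefore define
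\[
\varphi_{n+1}=-\psi_n/(n+1)\qquad(n=0,\dots,k-1)
\]
recursively. These fields are tame and do not depend on $g$ or $\theta$. With this choice, the right side of~\eqref{eq:derivative} is $O(\sqrt s\,\theta^k)$.

Repeat the calculation with $V'$ in place of $V$, keeping the same $\Phi_\theta$. Equation~\eqref{eq:parts} is unchanged. In~\eqref{eq:derivative}, replacing $\kappa_j(V')$ by $\kappa_j(V)$ costs $O(1)$. So the derivative is now $O(1+\sqrt s\,\theta^k)$.

Let $W$ be the sum of $\Phi_\theta$ and an independent Gaussian vector of covariance $2I$. Integrating from $0$ to $\theta$ and taking the supremum over $g$, we find that both $\theta V+W$ and $\theta V'+W$ are within total variation distance $\Delta=C(\theta+\sqrt s\,\theta^{k+1})$ of $\sqrt3Z$.

Finally, take $V$, $V'$, and $W$ independent. Then $\theta V+\theta V'+W$ is within distance $\Delta$ of $\theta V+\sqrt3Z$, and also within distance $\Delta$ of $\theta V'+\sqrt3Z$. The triangle inequality completes the proof.\qed

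\end{document}
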